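# Gluing Local DC Models into One Nonsmooth DC Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

DC (difference of convex functions) trust-region methods decompose a local quadratic model afresh at each iterate. We ask whether such local decompositions can be glued into a single decomposition of the objective, and whether the DC Algorithm (DCA) then has the speed of a second-order method.

Let $f:\mathbb R^n\to\mathbb R$ be bounded below, with a Lipschitz gradient and a $\kappa$-Lipschitz Hessian. For each $\varepsilon>0$ we construct one nonsmooth DC decomposition of $f$ and one fixed selection of subgradients. With these, unconstrained DCA started at any $x_0$ reaches $\|\nabla f(x_k)\|\le\varepsilon$ within $1+C\sqrt\kappa\,(f(x_0)-\inf f)\,\varepsilon^{-3/2}$ iterations, where $C$ is an absolute constant.

This order is optimal for the class, even if the decomposition may change at every iteration. Nonsmoothness is necessary: for small $\varepsilon$, the class contains a function of two variables on which every differentiable decomposition needs order $\varepsilon^{-2}$ iterations from some starting point. Only iterations are counted, not the cost of evaluating the decomposition.

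**Keywords:** DC algorithm, DC decomposition, trust-region methods, worst-case complexity.

## 1 Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is bounded below and twice continuously differentiable, $\|\nabla^2f(x)\|\le L$ for all $x$, and $\nabla^2 f$ is Lipschitz continuous with constant $\kappa>0$. A point $x$ is *$\varepsilon$-critical* if $\|\nabla f(x)\|\le\varepsilon$.

Given a decomposition $f=g-h$ into convex functions, DCA [18] repeatedly linearizes $h$ and minimizes the resulting convex majorant of $f$. Le Thi, Huynh, Pham Dinh, Vaz, and Vicente [13] instead decompose the Taylor model at the current iterate and use it within a trust region. They observe that their choice is local and does not give a DC decomposition of $f$ itself. It is natural to ask whether locality offers anything that a single global decomposition cannot.

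We show that local decompositions, prescribed on a suitable net of points, are all realized by one global decomposition. Its second component is a maximum of smooth pieces. Each piece is active on a small cell, and the kinks surrounding the cell act as the boundary of a trust region. Choosing a subgradient at a kink amounts to choosing the next trust region.

For a given $\varepsilon$, we design the pieces and the subgradient rule so that DCA reaches an $\varepsilon$-critical point of (1) in $O(\varepsilon^{-3/2})$ iterations from every starting point (Theorem 3.1). The bound depends on neither $n$ nor $L$. Its order is that of cubic regularization [15] and of the trust-region method of [9]. No choice of decompositions improves this order in the worst case (Theorem 5.1). If the decomposition must be differentiable and independent of the starting point, the worst-case order is $\varepsilon^{-2}$, already in the plane (Theorem 5.2).

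The known general bounds for DCA are of order $\varepsilon^{-2}$, and they are sharp when the decomposition is part of the data [1, 19]. Gratton and Toint [11] recently simplified this analysis and concluded that DCA has no better iteration complexity than steepest descent. Work on choosing the decomposition includes undominated quadratic and polynomial decompositions [2, 6] and the interpretation of a smooth decomposition as a metric [16]. The existence of an optimal decomposition is raised as an open problem in, for example, [10]. Other accelerations modify DCA, by a line search [3] or by changing the decomposition during the run [14]. The choice among active pieces of a maximum is used in [17] to obtain stronger stationarity for nonsmooth objectives. To our knowledge, no bound below $\varepsilon^{-2}$ was known for the class (1) with unmodified DCA and a fixed decomposition.

Section 2 recalls DCA and local DC models. The glued decomposition is built in Section 3 and analyzed in Section 4. Section 5 contains the two lower bounds, and Section 6 discusses the limits of the results. Unmarked norms are Euclidean for vectors and spectral for matrices.

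## 2 DC decompositions, DCA, and local models

A *DC decomposition* of $f$ is a pair of convex functions $g,h:\mathbb R^n\to\mathbb R$ with $f=g-h$. Since $f$ is continuously differentiable, $\partial g(x)=\nabla f(x)+\partial h(x)$.

**Algorithm 2.1 (DCA)**

**Initialization.** Choose $x_0\in\mathbb R^n$.

**For** $k=0,1,\ldots$

1. Choose $w_k\in\partial h(x_k)$.
2. Let $x_{k+1}$ minimize $g(x)-\langle w_k,x\rangle$ over $\mathbb R^n$.

The following facts are standard.

**Lemma 2.1** *Consider a DCA step from $x$ to $x^+=x+p$ with subgradient $w$. Then $w-\nabla f(x^+)\in\partial h(x^+)$, and $f$ is nonincreasing along the segment from $x$ to $x^+$. Moreover, $f(x)-f(x^+)=E_g+E_h$, where*

$$E_g=g(x)-g(x^+)+\langle w,p\rangle\ge0,\qquad E_h=h(x^+)-h(x)-\langle w,p\rangle\ge0 .$$

**Proof.** The first claim is the optimality condition $w\in\partial g(x^+)$. The convex functions $g-\langle w,\cdot\rangle$ and $h-\langle w,\cdot\rangle$ are minimized at $x^+$ and $x$, respectively. Along the segment, the first is therefore nonincreasing and the second nondecreasing. Their difference is $f$. □

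We write $H_x=\nabla^2f(x)$. For a symmetric matrix $H$, let $H^+$ and $H^-$ be its positive and negative parts, so that $H=H^+-H^-$ and $|H|=H^++H^-$. For $A\succeq0$, put $\|v\|_A=\langle Av,v\rangle^{1/2}$.

A *local DC model* at $c$ splits the Hessian of the Taylor model as $H_c=(H_c+A_c)-A_c$, where

$$A_c\succeq0,\qquad H_c+A_c\succeq0. \tag{2}$$

With the positive shift set to one, the two choices in [13] are

$$A_c=(\|H_c\|+1)I-H_c\qquad\text{and}\qquad A_c=(\|H_c^-\|+1)I .$$

The gluing applies to both. For the complexity bound we use the shifted spectral splitting $A_c=H_c^-+I$.

For any $\delta>0$, the function $f(\delta x)/(\kappa\delta^3)$ has a 1-Lipschitz Hessian, and decompositions and DCA sequences rescale with it. We therefore carry out the construction and its analysis for $\kappa=1$, and choose $\delta$ at the end of Section 4. Fix $\Lambda\ge1$ such that the rescaled function satisfies $\|H_x\|\le\Lambda/2$. Then

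$$\|H_x-H_y\|\le\min\{\|x-y\|,\Lambda\}. \tag{3}$$

## 3 The glued decomposition

### 3.1 Centers

The cells will be small perturbations of those of a power diagram [4]. Points with small gradient get priority as centers, so that a cell meeting the floor of a narrow valley has its center near that floor.

Let $m(z)$ be the least positive integer such that $\min\{\|\nabla f(z)\|,\Lambda\}\le m(z)^6$. Then $m(z)\le\bar m:=\lceil\Lambda^{1/6}\rceil$. Define

$$\pi_c(x)=\frac1{m(c)}-\|x-c\|^2 .$$

**Lemma 3.1** *There is a locally finite set $\mathcal N\subset\mathbb R^n$ such that*

$$\max_{c\in\mathcal N}\pi_c(z)\ge\frac1{2m(z)}\quad\text{for all }z\in\mathbb R^n, \tag{4}$$

$$\pi_b(c)\le\frac1{2m(c)}\quad\text{for all distinct }b,c\in\mathcal N. \tag{5}$$

**Proof.** For $m=1,\ldots,\bar m$ in turn, add to $\mathcal N$ a maximal set of points $c$ with $m(c)=m$, subject to (5) holding for all pairs with $m(b)\le m(c)$. For such pairs the requirement reads

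$$\|b-c\|^2\ge \frac1{m(b)}-\frac1{2m(c)}.$$

It is symmetric when $m(b)=m(c)$. Its right-hand side is at least $1/(2\bar m)$, so $\mathcal N$ is locally finite.

Inequality (4) is clear for $z\in\mathcal N$ and follows from maximality otherwise. Finally, if $m(b)>m(c)$, the requirement with the roles exchanged gives $\|b-c\|^2\ge1/(2m(c))$, which implies (5). □

### 3.2 Pieces

Define $\vartheta$ on $[0,\infty)$ by $\vartheta(0)=0$ and $\vartheta'(t)=2\Lambda t^2/(\Lambda+t)$. The function $\vartheta(\|\cdot\|)$ is $C^2$. At radius $t$, the eigenvalues of its Hessian are among $\vartheta'(t)/t$ and $\vartheta''(t)$, and both lie between $\min\{t,\Lambda\}$ and $4\min\{t,\Lambda\}$.

Given $R>0$ and a local DC model at each $c\in\mathcal N$, set

$$\theta_c(x)=\tfrac12\|x-c\|_{A_c}^2+\vartheta(\|x-c\|),\qquad \psi_c(x)=R\big(\|x\|^2+\pi_c(x)\big)+\theta_c(x),$$

$$h=\sup_{c\in\mathcal N}\psi_c,\qquad g=f+h. \tag{6}$$

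The term multiplied by $R$ is affine in $x$, with gradient $2c$. A large $R$ thus sharpens the kinks without adding curvature to any piece. We call $c$ *active* at $x$ if $\psi_c(x)=h(x)$.

**Proposition 3.1** *Suppose that the matrices $A_c$ satisfy (2) and $\|A_c\|\le2\Lambda$, and that $R\ge25\Lambda\bar m$. Then (6) is a DC decomposition of $f$, the function $h$ is locally a maximum of finitely many pieces, and*

$$\psi_c(x)\ge h(x)-R\quad\Longrightarrow\quad\|x-c\|\le2. \tag{7}$$

*Near each $c\in\mathcal N$ one has $h=\psi_c$. In particular, $\nabla^2h(c)=A_c$ and $\nabla^2g(c)=H_c+A_c$.*

**Proof.** By (3) and the choice of $\vartheta$,

$$A_c\preceq\nabla^2\theta_c\preceq6\Lambda I,\qquad \nabla^2(f+\theta_c)\succeq H_c+A_c .$$

Hence all the functions $\psi_c$ and $f+\psi_c$ are convex, and so are their suprema $h$ and $g$. We also get

$$0\le\theta_c(x)\le3\Lambda\|x-c\|^2,\qquad\|\nabla\theta_c(x)\|\le6\Lambda\|x-c\|, \tag{8}$$

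and therefore

$$R\pi_c(x)\le\psi_c(x)-R\|x\|^2\le\frac R{m(c)}-\frac R2\|x-c\|^2. \tag{9}$$

By (4) and (9), $R\|x\|^2\le h(x)\le R\|x\|^2+R$. Together with (9), this gives (7) and local finiteness.

If some $b\ne c$ were active at $c$, then (5), (7), and (8) would give

$$\frac R{m(c)}\le R\pi_b(c)+\theta_b(c)\le\frac R{2m(c)}+12\Lambda,$$

contrary to the choice of $R$. □

### 3.3 The algorithm

From now on,

$$A_c=H_c^-+I,\qquad R=\Lambda\bar m/\eta,$$

where $\eta\in(0,1/240]$ is an absolute constant fixed in Section 4. The function $g$ is then strongly convex, so every DCA subproblem has a unique solution.

Subgradients are selected using a regularized version of the absolute-value Hessian metric familiar from trust-region methods [8]. For $s\ge1$, let

$$G(x,s)=(H_x^2+s^{12}I)^{1/2},\qquad\gamma(x,s)=\|\nabla f(x)\|_{G(x,s)^{-1}} .$$

The function $\gamma(x,\cdot)$ is continuous and nonincreasing. Define

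$$s(x)=\min\{s\ge1:\gamma(x,s)\le s^2/50\},\qquad d(x)=-G(x,s(x))^{-1}\nabla f(x).$$

If $s(x)>1$, then $\gamma(x,s(x))=s(x)^2/50$.

**Algorithm 3.1 (DCA for the glued decomposition)**

**Initialization.** Choose $x_0\in\mathbb R^n$.

**For** $k=0,1,\ldots$

1. Among the centers active at $x_k$, let $c_k$ maximize $\langle c,d(x_k)\rangle$, with ties broken lexicographically. Set $w_k=\nabla\psi_{c_k}(x_k)$.
2. Let $x_{k+1}$ minimize $g(x)-\langle w_k,x\rangle$ over $\mathbb R^n$.

This is an instance of Algorithm 2.1 in which $w_k$ is a fixed function of $x_k$. The direction $d(x_k)$ serves only to choose among active pieces. We can now state the main result, for general $\kappa$.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be bounded below, with a Lipschitz gradient and a $\kappa$-Lipschitz Hessian, and let $\varepsilon>0$. Then there are a DC decomposition $f=g-h$ and a selection $w(x)\in\partial h(x)$ such that, for every $x_0$, DCA with $w_k=w(x_k)$ satisfies $\|\nabla f(x_k)\|\le\varepsilon$ for some*

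$$k\le1+C\,\frac{\sqrt\kappa\,\big(f(x_0)-\inf f\big)}{\varepsilon^{3/2}} .$$

## 4 Complexity analysis

A step may decrease $f$ very little because it stops at the boundary of its cell. We show that, away from criticality, such a step still advances the selected center along a descent direction. Centers stay close to the iterates, so $f$ must eventually decrease.

All constants implied by $O(\cdot)$ are absolute. They do not depend on $n$, $f$, $\Lambda$, $\eta$, or the constant $K$ introduced below.

### 4.1 Auxiliary results

**Lemma 4.1** *Consider a step of Algorithm 3.1 from $x$ to $x^+=x+p$ with center $c$. Suppose that $E=f(x)-f(x^+)\le R$, and put*

$$\nu=-\nabla f(x^+)-\nabla\theta_c(x^+)+\nabla\theta_c(x).$$

*(a) One has $\|x^+-c\|\le2$ and $\|p\|^2_{|H_c|+I}\le6E$.*

*(b) One has $\nabla f(x^+)+\nu=-H_c^-p+O(\|p\|)$ and $\nabla f(x)+\nu=-H_c^+p+O(\|p\|)$.*

*(c) One can write $\nu=\sum_b\mu_bv_b$, summing over the centers $b\ne c$ active at $x^+$, with $\mu_b\ge0$ and*

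$$\|v_b-2(b-c)\|\le\frac{24\eta}{\bar m},\qquad\sum_b\mu_b\le4m(c)\langle\nu,x^+-c\rangle .$$

**Proof.** (a) In the notation of Lemma 2.1,

$$E_h\ge(h-\psi_c)(x^+)+\tfrac12\|p\|^2_{H_c^-+I}.$$

So (7) applies at both $x$ and $x^+$, and the segment between them lies within distance 2 of $c$. Since $w-\nabla f(x^+)\in\partial h(x^+)$,

$$E_g\ge f(x)-f(x^+)+\langle\nabla f(x^+),p\rangle\ge\tfrac12\langle H_cp,p\rangle-\|p\|^2 .$$

Using $|H_c|=H_c+2H_c^-$, we obtain $\|p\|^2_{|H_c|+I}\le2E_g+6E_h$.

(b) On the segment, $\nabla^2\theta_c=H_c^-+O(1)$ and $\nabla^2(f+\theta_c)=H_c^++O(1)$. Integrate these two relations.

(c) By Lemma 2.1, $\nabla\psi_c(x)-\nabla f(x^+)$ is a convex combination of the gradients of the pieces active at $x^+$. Subtracting $\nabla\psi_c(x^+)$ gives the representation of $\nu$, with

$$v_b=\big(\nabla\psi_b(x^+)-\nabla\psi_c(x^+)\big)/R .$$

The estimate for $v_b$ follows from (8).

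The function $\pi_b-\pi_c$ is affine with gradient $2(b-c)$. It is at most $-1/(2m(c))$ at $c$, by (5). It is at least $-12\eta/\bar m$ at $x^+$, because $b$ is active there. Hence

$$\langle v_b,x^+-c\rangle\ge\frac1{2m(c)}-\frac{60\eta}{\bar m}\ge\frac1{4m(c)} .$$

Multiply by $\mu_b$ and sum. □

The next lemma uses the monotonicity of the matrix square root: $0\preceq A\preceq B$ implies $A^{1/2}\preceq B^{1/2}$ [5, Chapter V].

**Lemma 4.2** *Let $s\ge1$ and $G=G(x,s)$.*

*(a) For all $y$, $G(y,s)\preceq(1+\|y-x\|/s^6)\,G$.*

*(b) For all $v$, $\|v\|_G^2\le\|H_xv\|_{G^{-1}}^2+s^6\|v\|^2$.*

*(c) Suppose that $s=s(x)>1$ and that $\xi>0$ is below a suitable absolute constant. If $\|y-x\|\le\xi s^6$ and $\|\nabla f(y)-\nabla f(x)\|_{G^{-1}}\le\xi s^2$, then $\|d(y)-d(x)\|_G=O(\xi s^2)$.*

**Proof.** (a) The number $\|Gv\|$ is the norm of the pair $(H_xv,s^6v)$. Hence

$$\|G(y,s)v\|\le\|Gv\|+\|y-x\|\|v\|\le(1+\|y-x\|/s^6)\|Gv\| .$$

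This compares the squares of the two matrices. Take square roots.

(b) This follows from $G=H_xG^{-1}H_x+s^{12}G^{-1}$ and $G\succeq s^6I$.

(c) Applying (a) in both directions gives $\gamma(y,s)=(1+O(\xi))s^2/50$. Let $s'=s(y)$. If $s'>s$, then $s'^2/50=\gamma(y,s')\le\gamma(y,s)$. If $s'<s$, then $s'^2/50\ge\gamma(y,s')\ge\gamma(y,s)$. In all cases $s'=(1+O(\xi))s$.

It follows that $G(y,s')$ lies between $(1-O(\xi))G$ and $(1+O(\xi))G$. Thus $G^{1/2}G(y,s')^{-1}G^{1/2}=I+O(\xi)$. Apply this matrix to $G^{-1/2}\nabla f(y)$ and compare the result with $G^{-1/2}\nabla f(x)$. □

The priority given to small gradients is used in the next lemma. It places active centers close to the iterate in the metric $G$, however ill-conditioned the Hessian is.

**Lemma 4.3** *If $s\ge1$, $\gamma(x,s)\le s^2/25$, and $c$ is active at $x$, then $m(c)\le8s$ and $\|x-c\|_{G(x,s)}=O(s^3)$.*

**Proof.** Write $G=G(x,s)$ and take the Levenberg–Marquardt step $u=-H_xG^{-2}\nabla f(x)$. Then

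$$\|u\|\le\|G^{-1}\nabla f(x)\|\le\frac1{25s},\qquad \|\nabla f(x)+H_xu\|=s^{12}\|G^{-2}\nabla f(x)\|\le\frac{s^6}{25}.$$

The point $z=x+u$ therefore satisfies $\|\nabla f(z)\|\le s^6$, so $m(z)\le2s$. By (4), some center $b$ has $\pi_b(z)\ge1/(4s)$. In particular $\|z-b\|\le1$, and

$$\pi_b(x)\ge\pi_b(z)-3\|u\|\ge\frac1{8s}.$$

Since $\psi_c(x)\ge\psi_b(x)$, inequality (9) gives $m(c)\le8s$.

By the definition of $m(c)$, either $\Lambda$ or $\|\nabla f(c)\|$ is at most $(8s)^6$. In the first case $\|G\|=O(s^6)$, and the claim follows from $\|x-c\|\le2$. In the second case,

$$H_x(x-c)=\nabla f(x)-\nabla f(c)+O(1)$$

has $G^{-1}$-norm $O(s^3)$, and Lemma 4.2(b) applies. □

The last lemma is a form of a standard estimate for Sylvester equations (see [5, Chapter VII]).

**Lemma 4.4** *For symmetric matrices $A,B$ and vectors $p,q$,*

$$|\langle A^-p,B^+q\rangle|\le\tfrac12\|A-B\|\,\|p\|_{A^-}\|q\|_{B^+}.$$

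**Proof.** The curves $a(t)=e^{tA}A^-p$ and $b(t)=e^{-tB}B^+q$ tend to zero as $t\to\infty$, and $\frac d{dt}\langle a,b\rangle=\langle a,(A-B)b\rangle$. Moreover,

$$\int_0^\infty\|a\|^2\,dt=\tfrac12\|p\|^2_{A^-},\qquad\int_0^\infty\|b\|^2\,dt=\tfrac12\|q\|^2_{B^+}.$$

Integrate and use the Cauchy–Schwarz inequality. □

### 4.2 Decrease over a block of iterations

**Proposition 4.1** *There are absolute constants $K\ge2$, $\eta\in(0,1/240]$, and $C_0>0$ with the following property. Start Algorithm 3.1 at any $x_0$, and put $s=s(x_0)$, $\bar s=\min\{s,\bar m\}$, and $N=\lceil K\bar s\rceil$. Then*

$$f(x_0)-f(x_N)>\eta^2N\qquad\text{or}\qquad\|\nabla f(x_1)\|\le C_0 .$$

**Proof.** Put $\beta=K\eta$. We will require $\beta$ to lie below finitely many absolute thresholds. This is achieved by fixing $K$ in Step 3 and then taking $\eta$ small.

Assume that $f(x_0)-f(x_N)\le\eta^2N$. Since $N\le2K\bar s$,

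$$f(x_0)-f(x_N)\le2\eta\beta\bar s\le R, \tag{10}$$

so Lemma 4.1 applies to each step $j<N$. Denote its vectors by $p_j$ and $\nu_j$, and write $G=G(x_0,s)$ and $H=H_{x_0}$.

*Step 1: bounds along the block.* By Lemma 4.1(a) and the Cauchy–Schwarz inequality,

$$\sum_{j<N}\|p_j\|_{|H_{c_j}|+I}\le\sqrt6\,\eta N=O(\beta s). \tag{11}$$

Hence $\|x_j-x_0\|=O(\beta s)$ and $\|c_j-x_0\|=O(s)$. By Lemma 4.2(a), the matrices $G$ and $|H_{c_j}|+s^6I$ bound each other up to absolute factors. Since also $\|p_j\|\le4$,

$$\|H_{c_j}^{\pm}p_j\|_{G^{-1}}=O\big(\|p_j\|_{|H_{c_j}|}\big),\qquad\|p_j\|_G=O(s^3).$$

Telescoping the relations in Lemma 4.1(b) and using (11) gives

$$\begin{aligned}\|\nabla f(x_j)-\nabla f(x_0)\|_{G^{-1}}&=O(\beta s)&&(j\le N),\\ \|\nu_j+\nabla f(x_0)\|_{G^{-1}}&=O(\beta s)&&(j<N).\end{aligned} \tag{12}$$

Recall that $\|\nabla f(x_0)\|_{G^{-1}}\le s^2/50$. For small $\beta$, (12) and Lemma 4.2(a) show that $\gamma(x_j,s)$ and $\|\nu_j\|_{G^{-1}}$ are at most $s^2/25$. Lemma 4.3 and the bound $m(c_j)\le\bar m$ now give

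$$m(c_j)\le8\bar s,\qquad\|x_{j+1}-c_j\|_G=O(s^3).$$

By Lemma 4.1(c), the multipliers of each step satisfy

$$\sum_b\mu_b=O(\bar s\,s^5). \tag{13}$$

*Step 2: the case $s=1$.* Here (13) gives $\nu_0,\nu_1=O(1)$. Put $a=H_{c_0}^-p_0$ and $a'=H_{c_1}^+p_1$. Lemma 4.1(b), applied to the first two steps, gives

$$\nabla f(x_1)=-a+O(1)=-a'+O(1).$$

Since $\|c_0-c_1\|\le4$, Lemma 4.4 and (11) give $\langle a,a'\rangle=O(1)$. Thus

$$\|a\|^2+\|a'\|^2=\|a-a'\|^2+2\langle a,a'\rangle=O(1),$$

and $\|\nabla f(x_1)\|$ is bounded by an absolute constant $C_0$.

It remains to show that $s>1$ is impossible.

*Step 3: if $s>1$, the centers advance.* Now $\|\nabla f(x_0)\|_{G^{-1}}=s^2/50$. The vector $e=50s\,d(x_0)$ satisfies

$$\|e\|_G=s^3,\qquad\|e\|\le1,\qquad\langle\nabla f(x_0),e\rangle=-s^5/50 .$$

By (12), $\langle\nu_j,e\rangle\ge s^5/50-O(\beta s^4)\ge s^5/100$. In view of (13), some center $b$ active at $x_{j+1}$ has $\langle v_b,e\rangle\ge\alpha/\bar s$, where $\alpha>0$ is absolute.

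Lemma 4.2(c), with $\xi=O(\beta/s)$, gives

$$\|50s\,d(x_{j+1})-e\|=O(\beta/s).$$

The selection rule ensures $\langle c_{j+1}-b,d(x_{j+1})\rangle\ge0$, and $\|c_{j+1}-b\|\le4$. Therefore, for small $\beta$,

$$\langle c_{j+1}-c_j,e\rangle\ge\frac{\alpha}{2\bar s}-\frac{12\eta}{\bar m}-O(\beta/s)\ge\frac\alpha{4\bar s}.$$

Fix $K=\max\{2,20/\alpha\}$. Summing over $j<N$ gives $\langle c_N-c_0,e\rangle\ge5$. Active centers lie within distance 2 of the iterates, so $v=x_N-x_0$ satisfies $\langle v,e\rangle\ge1$.

*Step 4: the advance forces a decrease.* We have $\|v\|=O(\beta s)$ and $Hv=\nabla f(x_N)-\nabla f(x_0)+O(\|v\|^2)$. By (12) and Lemma 4.2(b),

$$\|Hv\|_{G^{-1}}=O(\beta s),\qquad\|v\|_G=O(\beta s^4).$$

The matrices $G-s^6I$ and $|H|$ commute with $G$ and with each other, and $0\preceq G-s^6I\preceq|H|$. Hence $\|(G-s^6I)v\|_{G^{-1}}\le\|Hv\|_{G^{-1}}$. As $\nabla f(x_0)=-Ge/(50s)$,

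$$\langle\nabla f(x_0),v\rangle=-\frac{s^5}{50}\langle e,v\rangle-\frac{\langle e,(G-s^6I)v\rangle}{50s}\le-\frac{s^5}{50}+O(\beta s^3).$$

Taylor's formula then yields, for small $\beta$,

$$f(x_N)-f(x_0)\le\langle\nabla f(x_0),v\rangle+\tfrac12\|Hv\|_{G^{-1}}\|v\|_G+\tfrac16\|v\|^3\le-\frac{s^5}{100}.$$

This contradicts the first inequality in (10). □

**Proof of Theorem 3.1.** First take $\kappa=1$ and $\varepsilon=C_0$. The selection has no memory, so Proposition 4.1 can be applied from any iterate. Divide the run into the consecutive blocks that it provides.

As long as the first alternative holds, the total length $k$ of the completed blocks satisfies $\eta^2k\le f(x_0)-\inf f$. The second alternative must therefore hold for a block that starts at such an index $k$. Then $\|\nabla f(x_{k+1})\|\le C_0$.

In general, apply this to $f(\delta x)/(\kappa\delta^3)$ with $\delta=\sqrt{\varepsilon/(C_0\kappa)}$. The theorem follows with $C=C_0^{3/2}/\eta^2$. □

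## 5 Lower bounds

Fix $L,\kappa,F>0$. Let $\mathcal F_n$ be the class of functions on $\mathbb R^n$ satisfying the assumptions of (1) with constants $L$ and $\kappa$. Both examples below extend to higher dimensions by adding variables on which $f$ does not depend; the arguments are unchanged once $h$ is minimized against the added linear terms. We state and prove them only in the smallest dimension, which is all that the worst-case claims need.

### 5.1 Arbitrary decompositions

The first example uses an oscillating derivative, in the spirit of the univariate examples of [7].

**Theorem 5.1** *For all sufficiently small $\varepsilon$, there is $f\in\mathcal F_1$ with $f(0)-\inf f\le F$ for which every DCA sequence started at $0$ needs at least $\sqrt\kappa\,F\varepsilon^{-3/2}/214$ iterations to reach an $\varepsilon$-critical point. This holds even if the decomposition changes at every iteration.*

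**Proof.** Put $\delta=\sqrt{2\varepsilon/\kappa}$, $J=\lfloor F/(8\pi\varepsilon\delta)\rfloor$, and $X=2\pi J\delta$. Take $\varepsilon$ so small that $J\ge1$ and $\sqrt{2\kappa\varepsilon}\le L$. Define $f$, up to a constant, by

$$f'(x)=\begin{cases}-4\varepsilon,&x\le0,\\ -\varepsilon\,(3+\cos(x/\delta)),&0\le x\le X,\\ -2\varepsilon\,(1+\cos((x-X)/\delta)),&X\le x\le X+\pi\delta,\\ 0,&x\ge X+\pi\delta.\end{cases}$$

Then $f\in\mathcal F_1$ and $f(0)-\inf f=(6J+2)\pi\varepsilon\delta\le F$. All $\varepsilon$-critical points lie to the right of $X$.

Across each interval $I_j=[(2j-1)\pi\delta,\,2j\pi\delta]$, $1\le j\le J$, the derivative $f'$ falls by $2\varepsilon$. In any decomposition $f+h$ is convex, so the right derivative $h'_+$ rises by at least $2\varepsilon$ across $I_j$.

If $x_k<x_{k+1}$, Lemma 2.1 shows that on $[x_k,x_{k+1})$

$$w_k\le h'_+\le w_k-f'(x_{k+1})\le w_k+4\varepsilon .$$

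Thus $[x_k,x_{k+1})$ contains at most two of the intervals $I_j$, and at most three of their right endpoints. All $J$ right endpoints must be passed. This takes at least $J/3\ge F/(48\pi\varepsilon\delta)$ iterations. □

### 5.2 Differentiable decompositions

With $g=\frac L2\|x\|^2$, DCA is gradient descent and takes $O(LF\varepsilon^{-2})$ iterations when $f(x_0)-\inf f\le F$. In the worst case, no differentiable decomposition improves on this order.

**Theorem 5.2** *There is an absolute constant $c>0$ such that, for all sufficiently small $\varepsilon$, some $f\in\mathcal F_2$ has the following property. For every DC decomposition with differentiable $h$, there is $x_0$ with $f(x_0)-\inf f\le F$ from which DCA needs at least $c\,LF\varepsilon^{-2}$ iterations to reach an $\varepsilon$-critical point.*

**Proof.** Write points as $(u,y)$. Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals one on $[-5/2,5/2]$ and vanishes outside $(-3,3)$. For $\ell\ge1$, let

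$$\Phi(u,y)=\chi(y)\big(8\sin^2(\pi(u-y^2))+3-y\big),$$

$$f(u,y)=\Phi(u,y)+\Phi(u,y-12\ell)+\ell^3\chi(y/\ell-6)\,(1+\cos(u/\ell)).$$

Then $f\ge0$. For an absolute constant $C_1$, its Hessian is bounded by $C_1\ell$ and is $C_1$-Lipschitz.

Suppose that $h$ is differentiable and that, from each starting point with $f\le5$, some DCA sequence reaches $\|\nabla f\|\le1/5$ within $N$ iterations. We claim that $\ell=O(N)$.

Start at $x_0=(j+4,-2)$ with $j\in\mathbb Z$, so that $f(x_0)=5$. By Lemma 2.1, $f\le5$ on the polygonal path through the iterates. Until it first meets $y=2$, the path therefore stays in the channel

$$|y|\le2,\qquad|u-y^2-j|\le1/4 .$$

In this channel $\|\nabla f\|=O(1)$. Also $\langle\nabla f,(2y,1)\rangle=-1$, so $\|\nabla f\|>1/5$. Hence the path meets $y=2$ within $N$ steps. Let $\Gamma$ be its portion up to the first such point.

Differentiability gives $w_l=w_{l-1}-\nabla f(x_l)$. Put

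$$D_l(z)=h(z)-h(x_l)-\langle w_l,z-x_l\rangle\ge0 .$$

For a point $z$ of $\Gamma$ on the segment $[x_i,x_{i+1}]$, telescoping gives

$$D_0(z)=D_i(z)+\sum_{l=1}^i\Big(D_{l-1}(x_l)-\langle\nabla f(x_l),z-x_l\rangle\Big).$$

By Lemma 2.1, the terms $D_i(z)$ and $D_{l-1}(x_l)$ add up to at most $5$. Each inner product is $O(1)$. By convexity, $0\le D_0\le O(N)$ on the convex hull of $\Gamma$.

The path $\Gamma$ crosses $y=0$ at some $u\le j+1/4$. The midpoint of its endpoints lies on $y=0$ at some $u\ge j+31/8$. So the convex hull contains $[j+1,j+3]\times\{0\}$, and

$$h(j+1,0)-2h(j+2,0)+h(j+3,0)=O(N)\qquad\text{for every }j\in\mathbb Z .$$

Summing these second differences gives, for positive integers $t$,

$$h(t,0)+h(-t,0)\le2h(0,0)+O(N)\,t^2 .$$

The same argument applies on the line $y=12\ell$. By convexity,

$$\limsup_{t\to\infty}\ t^{-2}\big(h(t,6\ell)+h(-t,6\ell)\big)=O(N).$$

On the line $y=6\ell$, however, $\partial_u^2f=-\ell\cos(u/\ell)$. Since $h$ and $f+h$ are convex, the distributional second derivative of $h(\cdot,6\ell)$ is at least $\ell\max\{\cos(u/\ell),0\}$. This function has mean $\ell/\pi$, so the limit superior is at least $\ell/\pi$. The claim follows.

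Finally, replace $f$ by $(F/5)\,f(25\varepsilon x/F)$. The thresholds $5$ and $1/5$ become $F$ and $\varepsilon$. The two Hessian constants become $125C_1\ell\varepsilon^2/F$ and $3125C_1\varepsilon^3/F^2$. Take $\ell=LF/(125C_1\varepsilon^2)$. For small $\varepsilon$, we have $\ell\ge1$ and the rescaled function belongs to $\mathcal F_2$. □

Differentiability entered only through the relation $w_l=w_{l-1}-\nabla f(x_l)$. By Lemma 2.1, this choice of subgradient is admissible for every decomposition. Theorem 3.1 therefore cannot hold for arbitrary choices of subgradients.

## 6 Conclusions

For unconstrained problems with Lipschitz gradient and Hessian, choosing the DC decomposition locally does not improve the worst-case order of the number of DCA iterations. One nonsmooth decomposition, with a fixed selection of subgradients, already attains the optimal order $\varepsilon^{-3/2}$ from all starting points, with a constant independent of the dimension. For a fixed differentiable decomposition, the best worst-case order is $\varepsilon^{-2}$.

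Theorem 3.1 is an existence result about iteration counts. Its decomposition depends on $f$ and $\varepsilon$, and we give no efficient procedure for generating the centers or solving the convex subproblems. We do not know whether one decomposition can achieve the bound for all $\varepsilon$ simultaneously. We also leave open the extension to the convex constraints considered in [13].
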